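# A SHORT CONVERGENCE PROOF FOR THE MODIFIED METHOD OF MOVING ASYMPTOTES UNDER A SHARP DIMENSION CONDITION

Claude

*Autonomous unpublished manuscript*

Guessab and Driouch state that, under four assumptions involving a constant $\xi\in(0,1)$, their modified method of moving asymptotes stays in a ball of $\mathbb R^n$ and converges to the only critical point there. We show that this statement is true exactly when $(\sqrt n-1)\xi\le1$, and we prove it throughout that range by one contraction estimate. For $n\le4$, and for separable functions in every dimension, this gives the theorem and its announced rate with no further hypothesis. The unrestricted statement is false: a strictly convex quadratic in five variables satisfies all four assumptions and produces unbounded iterates.

*2020 Mathematics Subject Classification.* 65K05, 90C30.

*Keywords and Phrases:* Method of Moving Asymptotes, Geometric Convergence, Contraction, Counterexample.

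## 1. MOTIVATION AND THEORETICAL BACKGROUND

Let $\Omega\subset\mathbb R^n$ be open and let $f\in C^2(\Omega)$. To solve the problem
$$\min_{x\in\Omega}f(x),$$
the method of moving asymptotes of Svanberg [**8**] minimizes a succession of separable rational models of $f$. Bachar, Estebenet and Guessab [**1**] gave a second-order version whose subproblems have explicit solutions. Their version requires the Hessian to have a positive diagonal. A weight function was introduced to remove this requirement, in [**6**] for one variable and by Guessab and Driouch [**5**] for several.

The main result of [**5**] is its Theorem 2. It asserts that, under Assumptions 1–4 of Section 3 below, the iterates $x^{(k)}$ remain in a ball $B_r$ and converge to the unique zero $x^*$ of $\nabla f$ in $B_r$. The rate announced with it is
$$\|x^{(k)}-x^*\|\le\frac{\xi^k}{1-\xi}\,\|x^{(1)}-x^{(0)}\|.\tag{1}$$
The proof in [**5**], the only one we know of, has two drawbacks:

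- It needs three lemmas, two families of auxiliary functions, a Cauchy sequence argument and a separate estimate for uniqueness.
- It loses a factor $\sqrt n$. Inequality (36) of [**5**] bounds each partial derivative by one coordinate of the preceding step, whereas its proof, (39) of [**5**], gives only the norm of the whole step.

The second point cannot be repaired in general, because **the theorem as printed is false for every $n\ge5$** when $\xi$ is close to $1$. We therefore give a short proof for all pairs $(n,\xi)$ with $(\sqrt n-1)\xi\le1$, and a counterexample for each remaining pair.

The proof views each iteration as a map of the whole ball. These maps are contractions, and they all have the same fixed point. The tools are classical. Maps of the form $x\mapsto x-A^{-1}F(x)$ are treated in this way in the usual proof of the inverse function theorem [**7**, Theorem 9.24]. Finding a fixed point by minimizing the displacement is the usual proof of Edelstein's theorem [**4**]. Assumptions 1–4 themselves resemble a row-by-row form of Ciarlet's hypotheses for generalized Newton methods [**3**, Section 7.5]. Our contribution is the reduction to this setting, a factor $2$ in the step bound which offsets $\sqrt n$ for $n\le4$, and the examples showing that the resulting range is exact. No result of [**5**] is used.

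Section 2 rewrites the iteration and Section 3 contains the proof. Sections 4 and 5 give the counterexamples, and Section 6 sums up.

## 2. THE MODIFIED MOVING ASYMPTOTES METHOD AS A SCALED GRADIENT STEP

We write $f_{,j}$ and $f_{,,jj}$ for first and second partial derivatives, and $e^{(j)}$ for the $j$-th coordinate vector. The symbol $\|\cdot\|$ denotes the Euclidean norm and the matrix norm it induces.

The method of [**5**] uses a continuous weight $w:\mathbb R^n\to\mathbb R$ tending to $0$ at infinity, and parameters $\alpha_j^{(k)}>1$. Given $x^{(k)}$, it sets, for $j=1,\dots,n$,
$$\gamma_j^{(k)}=\left|f_{,,jj}(x^{(k)})+w(x^{(k)})f_{,j}(x^{(k)})\right|,\qquad s_j^{(k)}=\frac{\alpha_j^{(k)}}{\alpha_j^{(k)}-1}>1,$$
$$d_j^{(k)}=x_j^{(k)}+2\alpha_j^{(k)}\frac{f_{,j}(x^{(k)})}{\gamma_j^{(k)}},\qquad x_j^{(k+1)}=d_j^{(k)}+\big(x_j^{(k)}-d_j^{(k)}\big)\sqrt{s_j^{(k)}}.\tag{2}$$
As in [**5**], the assumptions below concern the whole sequence, which is thus understood to be defined, with $\gamma_j^{(k)}>0$.

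Dropping indices, the step in (2) is $(x-d)(\sqrt s-1)$. Since $\alpha=s/(s-1)$, we have $\alpha(\sqrt s-1)=s/(1+\sqrt s)$. Hence (2) reads
$$x^{(k+1)}=T_k(x^{(k)}),\qquad T_k(x):=x-D_k^{-1}\nabla f(x),\tag{3}$$
where $D_k$ is the diagonal matrix with entries
$$\delta_j^{(k)}=\frac{\gamma_j^{(k)}}{2s_j^{(k)}}\left(1+\sqrt{s_j^{(k)}}\right).\tag{4}$$
The matrix $D_k$ does not depend on the argument $x$ of $T_k$. For every $k$, the fixed points of $T_k$ are exactly the zeros of $\nabla f$.

## 3. CONVERGENCE ANALYSIS

The hypotheses of [**5**] involve constants $r,M>0$ and $0<\xi<1$. They are required for all $j=1,\dots,n$ and $k\ge0$.

**Assumption 1.** $B_r:=\{x\in\mathbb R^n:\|x-x^{(0)}\|\le r\}\subset\Omega$.

**Assumption 2.** $s_j^{(k)}\le\dfrac M2\gamma_j^{(k)}$.

**Assumption 3.**
$$\sup_{x\in B_r}\left\|\nabla f_{,j}(x)-\frac{f_{,j}(x^{(k)})}{x_j^{(k)}-x_j^{(k+1)}}\,e^{(j)}\right\|\le\frac\xi M.$$

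**Assumption 4.** $0<|f_{,j}(x^{(0)})|\le\dfrac{r(1-\xi)}{M\sqrt n}$.

By (3), the quotient in Assumption 3 equals $\delta_j^{(k)}$, and we give it this value also if it has the form $0/0$. Assumption 2 is printed in [**5**] for $k>0$ but is used there for $k=0$ as well. Remark 3 shows that either reading suffices.

### 3.1 The convergence theorem

Let $m\ge1$ be an integer such that, for $x\in B_r$, each row of $\nabla^2f(x)$ has at most $m-1$ nonzero entries off the diagonal. **One may always take $m=n$.** If $f$ is separable, meaning that $f(x)=\sum_jf_j(x_j)$, one may take $m=1$.

**Theorem 1.** *Suppose that Assumptions 1–4 hold and that $(\sqrt m-1)\xi\le1$, or equivalently*
$$q:=\frac{\sqrt m\,\xi}{2}\le\frac{1+\xi}{2}.\tag{5}$$
*Then $\nabla f$ has exactly one zero $x^*$ in $B_r$, all iterates lie in $B_r$, and they converge to $x^*$ with*
$$\|x^{(k)}-x^*\|\le\frac{q^k}{1-q}\,\|x^{(1)}-x^{(0)}\|.\tag{6}$$
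*If $m\le4$, in particular if $n\le4$ or $f$ is separable, then $q\le\xi$, so (5) is automatic and (6) implies (1).*

The proof rests on one estimate.

**Lemma 2.** *Under the hypotheses of Theorem 1, each $T_k$ is $q$-Lipschitz on $B_r$ and maps $B_r$ into itself.*

*Proof.* By (4) and Assumption 2, $\delta_j^{(k)}\ge\big(1+\sqrt{s_j^{(k)}}\big)/M>2/M$. Thus $\|D_k^{-1}\|\le M/2$.

Let $x\in B_r$. Each row of $D_k-\nabla^2f(x)$ has at most $m$ nonzero entries and, by Assumption 3, has norm at most $\xi/M$. By the Cauchy–Schwarz inequality, its absolute sum is at most $\sqrt m\,\xi/M$. The norm of a symmetric matrix is its spectral radius, which is at most its largest absolute row sum. Therefore
$$\|D_k-\nabla^2f(x)\|\le 2q/M.\tag{7}$$
So the derivative $T_k'(x)=D_k^{-1}(D_k-\nabla^2f(x))$ has norm at most $q$ on the convex set $B_r$, and $T_k$ is $q$-Lipschitz there. By Assumption 4 and (5), for $x\in B_r$,
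$$\|T_k(x)-x^{(0)}\|\le\|T_k(x)-T_k(x^{(0)})\|+\|D_k^{-1}\nabla f(x^{(0)})\|\le qr+\frac{1-\xi}{2}\,r\le r.\qquad\square$$

*Proof of Theorem 1.* By (3) and Lemma 2, all iterates lie in $B_r$.

Let $x^*$ minimize $\|T_1(x)-x\|$ on the compact set $B_r$. At the point $T_1(x^*)\in B_r$, this function is at most $q$ times its minimum. Since $q<1$, the minimum is $0$. Thus $x^*$ is a fixed point of the contraction $T_1$, necessarily its only one in $B_r$. In other words, $x^*$ is the only zero of $\nabla f$ in $B_r$.

Every $T_k$ therefore fixes $x^*$, so
$$\|x^{(k+1)}-x^*\|\le q\,\|x^{(k)}-x^*\|.$$
For $k=0$, the triangle inequality now gives $(1-q)\|x^{(0)}-x^*\|\le\|x^{(1)}-x^{(0)}\|$. Then (6) follows by induction. $\square$

### 3.2 Two variants of the hypotheses

**Remark 3.** *Theorem 1 remains true if Assumption 2 is imposed only for $k\ge1$.*

Indeed, Lemma 2 still holds for $k\ge1$, and (7) holds for all $k\ge0$. By Assumption 3, both $\delta_j^{(0)}$ and $\delta_j^{(1)}$ lie within $\xi/M$ of $f_{,,jj}(x^{(0)})$, so $\delta_j^{(0)}>2(1-\xi)/M$. Assumption 4 then gives $\|x^{(1)}-x^{(0)}\|\le r/2$. The proof above, started from $x^{(1)}\in B_r$, yields containment, the unique zero $x^*$, and
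$$\|x^{(k)}-x^*\|\le\frac{q^{k-1}}{1-q}\,\|x^{(2)}-x^{(1)}\|\qquad(k\ge1).$$
By (3), we have $\nabla f(x^{(1)})=\nabla f(x^{(1)})-\nabla f(x^{(0)})-D_0(x^{(1)}-x^{(0)})$. Hence (7) and the mean value inequality give
$$\|x^{(2)}-x^{(1)}\|\le\tfrac M2\|\nabla f(x^{(1)})\|\le q\,\|x^{(1)}-x^{(0)}\|.$$
This proves (6) for $k\ge1$. The case $k=0$ follows from the case $k=1$ by the triangle inequality.

**Remark 4.** Suppose that Assumption 3 is strengthened by using the $\ell^1$ norm in place of the Euclidean norm. It then bounds the absolute row sums directly, so (7) holds with $q=\xi/2$. The same proof gives all conclusions of Theorem 1 with this $q$, for every $n$ and every $\xi\in(0,1)$.

## 4. NON-SEPARABLE FUNCTIONS OF FIVE OR MORE VARIABLES

We now show that, for general $f$, the restrictions in Theorem 1 are necessary. In both constructions $\Omega=\mathbb R^n$ and $M=1$. For some $\sigma>1$ we take $\alpha_j^{(k)}=\sigma^2/(\sigma^2-1)$ and arrange that $\gamma_j^{(k)}=2\sigma^2$. Then $s_j^{(k)}=\sigma^2$, Assumptions 1 and 2 hold, and (4) gives
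$$D_k=\delta I,\qquad\delta:=1+\sigma.\tag{8}$$

**Proposition 5.** *Let $0<\xi<1$ and $(\sqrt n-1)\xi>1$. There are data satisfying Assumptions 1–4 for which $\nabla f$ has no zero and $\|x^{(k)}\|\to\infty$.*

*Proof.* Put $\theta=\min\{2,\sqrt n\,\xi\}$, so that $0\le2-\theta<1-\xi$. Choose $\sigma>1$ such that $\mu:=\delta-\theta$ lies in $(0,1-\xi)$. Then $\mu t-(1-\xi)<0$ for $t\le1$, so there is $\phi\in C^2(\mathbb R)$ with $\phi'<0$ everywhere and
$$\phi'(t)=\mu t-(1-\xi)\quad(t\le1),\qquad\phi'(t)=-t\quad(t\ge2).$$
Let $u=n^{-1/2}(1,\dots,1)^T$, $x^{(0)}=0$, $r=1$, and
$$f(x)=\frac\delta2\left(\|x\|^2-\langle u,x\rangle^2\right)+\phi(\langle u,x\rangle).$$
The gradient never vanishes, since $\langle\nabla f(x),u\rangle=\phi'(\langle u,x\rangle)<0$. Moreover,
$$\nabla f(tu)=\phi'(t)u,\qquad\nabla^2f(x)=\delta I+\big(\phi''(\langle u,x\rangle)-\delta\big)uu^T.$$
Define
$$w(x)=\frac{\sqrt n}{\phi'(\|x\|)}\left(2\sigma^2-\delta-\frac{\phi''(\|x\|)-\delta}{n}\right).$$
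This weight is continuous and tends to $0$ at infinity. It gives $f_{,,jj}+wf_{,j}=2\sigma^2$ at every point $tu$ with $t\ge0$. By induction, (8) holds and $x^{(k)}=t_ku$, where $t_0=0$ and $t_{k+1}=t_k-\phi'(t_k)/\delta$. As $-\phi'$ has a positive lower bound on $[0,\infty)$, we get $t_k\to\infty$.

On $B_1$ we have $\nabla^2f-D_k=-\theta uu^T$, whose rows have norm $\theta/\sqrt n\le\xi$. This is Assumption 3. Finally, $|f_{,j}(0)|=(1-\xi)/\sqrt n$, which gives Assumption 4. $\square$

**Proposition 6.** *For every $n\ge5$ and $0<\xi<1$, there are data satisfying Assumptions 1–4, with $w=0$ and $f$ a strictly convex quadratic, for which (1) fails.*

*Proof.* Put $b=\xi/\sqrt n$ and let $\sigma>1$ solve $(2\sigma+1)(\sigma-1)=b$. Take $x^{(0)}=(1,\dots,1)^T$ and
$$f(x)=\frac\delta2\|x\|^2+\frac b2(x_1+\dots+x_n)^2.$$
Then $\gamma_j^{(k)}=\delta+b=2\sigma^2$, so (8) holds. Every entry of $\nabla^2f-D_k$ equals $b$, which gives Assumption 3 for any $r$. Assumption 4 holds once $r$ is large.

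The only critical point is $0$, and (3) gives $x^{(k)}=(-\rho)^kx^{(0)}$ with $\rho=\sqrt n\,\xi/\delta$. Since $\sigma-1<b/3<1/6$, we have $\delta<13/6<\sqrt5$. Hence $\rho>\xi$, and (1) fails for large $k$. $\square$

## 5. A NUMERICAL EXAMPLE

The following divergent case can be checked by hand from (2). On $\mathbb R^5$, let
$$f(x)=120\|x\|^2+\frac{49}{2}(x_1+\dots+x_5)^2,\qquad w=0,\qquad\alpha_j^{(k)}=\frac{289}{64},$$
and start from $x^{(0)}=\mathbf 1:=(1,1,1,1,1)^T$. Here $\gamma_j^{(k)}=289$ and $s_j^{(k)}=(17/15)^2$. If $x^{(k)}=t\mathbf 1$, then $f_{,j}(x^{(k)})=485t$ and $d_j^{(k)}=517t/32$, so
$$x_j^{(k+1)}=\frac{517}{32}t-\frac{485}{32}\cdot\frac{17}{15}t=-\frac{49}{48}t.$$
The quotient in Assumption 3 is therefore $240$. Take $M=2/225$, $\xi=44/45$ and $r=485$. Assumption 1 is trivial, and Table 1 verifies the others.

| Assumption | Left side | Right side |
|---|---|---|
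| 2 | $289/225$ | $289/225$ |
| 3 | $49\sqrt5=\sqrt{12005}$ | $110=\sqrt{12100}$ |
| 4 | $485$ | $485\sqrt5/2$ |

Table 1: The hypotheses of [**5**, Theorem 2] for the example.

All four assumptions hold, yet $x^{(k)}=(-49/48)^k\,\mathbf 1$ is unbounded.

## 6. CONCLUSION

Under Assumptions 1–4 and the condition $(\sqrt n-1)\xi\le1$, each step of the method is a contraction of $B_r$ into itself. Containment, existence, uniqueness and geometric convergence all follow from this fact. The condition is automatic for $n\le4$ and unnecessary for separable functions, but for general functions it cannot be weakened. The rate (1) follows from Assumptions 1–4 exactly when $n\le4$. Using the $\ell^1$ norm in Assumption 3 restores both the theorem and the rate in every dimension.
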